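\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Rcap}{R_{\textup{cap}}}
\newcommand{\eps}{\epsilon}
\newcommand{\arcmark}{\textsc{ArcMark}}

\title{\scshape Distortion-Free Watermarking Capacity\\ via a Single Likelihood Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distortion-free watermark hides a message in the output of a large language
model (LLM) while leaving its next-token distributions unchanged on average.
Gilani et al.\ determined the capacity of such watermarks when these
distributions are i.i.d.\ and unknown to the decoder. Their proof builds a
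dithered channel, invokes a coding theorem for channels with state, and obtains
the converse from Fano's inequality and a chain of conditional mutual
informations. We give a shorter proof that invokes no coding theorem. Both
directions come from one likelihood ratio: averaging it over the key gives
achievability, and summing over the text gives the converse. The tools are
Markov's inequality, Jensen's inequality and the law of large numbers. We
separately verify that the maximum in the capacity formula is attained, and we
shorten the proofs of the two accompanying results on two-token distributions.
\end{abstract}

\section{Introduction}

A \emph{multi-bit watermark} lets an LLM provider place a message, such as a
user identifier, in generated text and recover it later with a key. The
watermark is \emph{distortion-free} if each token, averaged over the key, has
the distribution that the model prescribes. In the paper introducing \arcmark,
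Gilani, Vithana, Long, Kosut, Sankar and Calmon \cite[Theorem~4.1]{arcmark}
found the largest rate at which this can be done reliably. It is the largest
mutual information between a token and the random seed used to sample it.

For achievability, their proof introduces a channel input $U$ and a dither $S$
on a circle, and quantizes their sum to a discrete seed $W$. It then quotes the
coding theorem for channels with state \cite[Section~7.4]{egk} and checks that
$I(U;X|S)=I(W;X)$. The converse is a separate argument that applies Fano's
inequality and removes keys and tokens one at a time by the chain rule. We ask
two questions:
\begin{enumerate}[label=\textbf{Q\arabic*)},leftmargin=*]
\item Does the theorem need an auxiliary channel or a coding theorem?
\item Can both directions be read off from the same quantity?
\end{enumerate}
The answers are no and yes. The distortion constraint is an average over the
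key, so a random codebook satisfies it automatically if \emph{the key is the
codebook}. There is then nothing to dither and no deterministic code to extract.
What remains is to compare the likelihood of the text under a given message with
its likelihood under no watermark. This ratio has mean one for every wrong
message, which gives achievability. For an arbitrary watermarker, its expected
logarithm is already a sum of single-token mutual informations, which gives the
converse.

Our contributions are the following:
\begin{itemize}[leftmargin=*]
\item We prove both directions of the capacity theorem from first principles, in
under a page (Appendix~\ref{app:main}). The law of the next-token distribution
and the seed alphabet are arbitrary. The achievability proof in \cite{arcmark}
treats discrete seeds.
\item We show that the maximum in the formula exists (Appendix~\ref{app:max}).
This is taken for granted in \cite{arcmark}, and neither direction of our proof
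depends on it.
\item We evaluate the capacity for two-token distributions by Gibbs' inequality
in place of majorization. We then obtain the optimality of \arcmark's
nearest-token rule from our achievability bound, without a coding theorem for
linear codes.
\end{itemize}

\subsection{Related Work}
The techniques below are classical. Our contribution is the short route they
give to the theorem of \cite{arcmark}, whose proof is the only earlier one that
we know.

\textbf{Channel Coding.} Thresholding the likelihood ratio of a random code goes
back to Shannon \cite{shannon57}. Lomnitz and Feder \cite{lf} derive the coding
theorem from Markov's inequality. Our Jensen step is the easy half of the
Donsker--Varadhan formula, a standard route to Fano-type bounds (see \cite{pw}),
and the comparison with an output independent of the message is the idea behind
the meta-converse \cite{ppv}. We keep from \cite{arcmark} the device of treating
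the encoder's history as a seed, which is the usual one for Shannon's channels
with causal state \cite{shannon58,egk}. The use of pairwise independence for
randomly shifted linear codes is also standard \cite[Section~6.2]{gallager}.

\textbf{One Key per Message.} Fernandez et al.\ \cite{bricks} turn zero-bit
watermarks into multi-bit ones by giving each message its own key. CertMark
\cite{certmark} does this with Gumbel-max sampling and bounds the scores of wrong
messages. Closest to our achievability argument, Li et al.\ \cite{forensics} show
that pairwise independent keys and a threshold decoder attain the entropy rate
when the decoder knows the model and the prompt. Here the decoder does not see
the next-token distributions.

\textbf{Other Capacity Results.} He et al.\ \cite{he} obtain an entropy rate in a
distributional embedding model. Guo et al.\ \cite{guo} treat non-causal access to
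the token distributions, and Kim et al.\ \cite{simplemark} consider
$f$-divergence constraints.

\section{Problem Statement}\label{sec:problem}

\paragraph{Notation.} The vocabulary is $\calX=\{1,\dots,N\}$, and $\Delta$ is the
set of probability distributions on it. We write $X_{1:n}=(X_1,\dots,X_n)$.
Entropy and mutual information are $H$ and $I$. Logarithms are in base $2$, and
all maps are measurable.

\paragraph{Assumptions.} We use the model of \cite{arcmark}. The next-token
distributions $Q_1,\dots,Q_n$ are i.i.d.\ copies of a random element $Q$ of
$\Delta$. The message $M$ is uniform on $\{0,1\}^k$. The watermarker and the
decoder share side information $S=S_{1:n}$, the key, whose law is part of the
design. The watermarker may also use private randomness $Z$. The variables $M$,
$S$, $Z$ and $Q_{1:n}$ are independent.

At time $t$ the watermarker learns $Q_t$ and emits
\begin{equation}\label{eq:encoder}
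X_t=\sigma_t(Y_t,Q_t),\qquad\text{where } Y_t=(M,S,Z,X_{1:t-1}).
\end{equation}
It is \emph{distortion-free} if
\begin{equation}\label{eq:df}
\Pr\bigl(\sigma_t(Y_t,q)=x\mid M=m\bigr)=q(x)
\qquad\text{for all } m,\ t,\ q\in\Delta,\ x\in\calX .
\end{equation}
The decoder outputs $\hat M=g(X_{1:n},S)$, and $P_e=\Pr(\hat M\ne M)$. A rate $R$
is \emph{achievable} if distortion-free watermarkers with $k/n=R$ can make $P_e$
arbitrarily small. The supremum of these rates is $\Rcap$.

One may also require the $S_t$ to be i.i.d., allow $X_t$ to depend only on
$(M,S_t,Q_t)$, or impose \eqref{eq:df} conditionally on all earlier keys and
tokens. These requirements appear at various points in \cite{arcmark}. Our scheme
meets all of them and our converse uses none, so the proof covers each version.

\section{A Watermark with One Seed per Message}\label{sec:scheme}

A \emph{sampler} is a random \emph{seed} $W$, on any alphabet, together with a
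map $\sigma$ such that $\sigma(W,q)$ has distribution $q$ for every $q\in\Delta$.
Take $W$ independent of $Q$ and put $X=\sigma(W,Q)$. Whatever the sampler, $X$ has
distribution $\bar q=\E Q$. Tokens with $\bar q(x)=0$ almost surely never occur,
and we omit them below. Define
\[
P(x|w)=\Pr\bigl(\sigma(w,Q)=x\bigr),\qquad
\ell(w,x)=\frac{P(x|w)}{\bar q(x)} .
\]
This likelihood ratio satisfies
\begin{equation}\label{eq:ell}
\E\,\ell(W,x)=1\quad\text{for each }x,
\qquad\qquad
\E\log\ell(W,X)=I(W;X).
\end{equation}
The first identity restates $X\sim\bar q$, and the second is the definition of
mutual information. The logarithm is integrable because $-\log P(X|W)$ and
$-\log\bar q(X)$ are nonnegative with means at most $\log N$.

Every sampler yields a watermark in three stages.

\paragraph{Message encoding:} The key $S_t$ is a table
$(W_t(m))_{m\in\{0,1\}^k}$. All entries of all tables are independent copies of
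$W$.

\paragraph{Message embedding:} To send $m$, emit $X_t=\sigma(W_t(m),Q_t)$. This is
distortion-free, even given the past, because $W_t(m)$ is a fresh seed.

\paragraph{Message decoding:} Output a message $m$ that maximizes
$L_m=\prod_{t=1}^n\ell(W_t(m),X_t)$.

\section{Capacity of Distortion-Free Watermarking}\label{sec:cap}

The main theorem says that the best rate is the most information that one token
can reveal about its seed. The constraint $\Pr(X=x\mid Q=q)=q(x)$ in
\cite{arcmark} is exactly the definition of a sampler. The proof is in
Appendix~\ref{app:main}, and the existence of a maximizer is checked in
Appendix~\ref{app:max}.

\begin{theorem}[{\cite[Theorem~4.1]{arcmark}}]\label{thm:main}
For i.i.d.\ next-token distributions with any law on $\Delta$,
\[
\Rcap=\max_{\text{samplers }(W,\sigma)} I(W;X),
\]
where $W$ is independent of $Q$ and $X=\sigma(W,Q)$.
\end{theorem}

We next turn to the \emph{two-token model}, in which $N\ge2$ and $Q$ puts mass
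$1/2$ on each member of a uniformly random pair of distinct tokens. In any fixed
ranking of $\calX$, the earlier member of the pair has rank $a$ with probability
\[
\rho_a=(N-a)\Big/\binom N2,\qquad a=1,\dots,N .
\]

\begin{corollary}[{\cite[Corollary~4.2]{arcmark}}]\label{cor:two}
In the two-token model, $\Rcap=\log N-H(\rho)$.
\end{corollary}

Appendix~\ref{app:cor} contains the proof. The last result concerns \arcmark\ with
the parameters that \cite{arcmark} chooses for this model. Its key $S_t$ consists
of $G_t\in\mathbb Z_N^k$, $V_t\in\mathbb Z_N$ and a permutation $\Pi_t$ of $\calX$,
all uniform and independent, and drawn afresh at each time. Token $x$ sits at
angle $2\pi\Pi_t(x)/N$ on a circle. Message $m$ has the target angle
$\frac{2\pi}{N}\bigl(U_t(m)+\frac14\bigr)$, where
$U_t(m)=m\cdot G_t+V_t \bmod N$. Let $d_t(m,x)$ be the angular distance between
the two. The decoder minimizes
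\begin{equation}\label{eq:arcdec}
\sum_{t=1}^n-\log\Bigl(1-\frac{d_t(m,X_t)}{d_{\max}}\Bigr),
\qquad d_{\max}=\pi-\frac{\pi}{2N}.
\end{equation}
The \emph{nearest-token rule} emits the member of the pair that is closer to the
target.

\begin{theorem}[{cf.\ \cite[Theorem~4.3]{arcmark}}]\label{thm:arc}
In the two-token model, \arcmark\ with the nearest-token rule is distortion-free
and achieves $\Rcap$. For even $N$ and each fixed $\Pi_t$, this rule is the
optimal transport plan, for angular distance, from the uniform target to $Q_t$.
\end{theorem}

The proof is in Appendix~\ref{app:arc}. The nearest-token rule is the one
analyzed in \cite{arcmark}, where it is identified with the transport plan for
every $N$. For odd $N$ and fixed $\Pi_t$, however, the plan must randomize, since
$N$ equally likely targets cannot be split into halves. We make no claim about
that variant. Theorem~\ref{thm:main} and Corollary~\ref{cor:two} are unaffected.

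\section{Conclusion}

Once the key serves as the codebook, the distortion constraint needs no separate
construction. Both sides of the capacity formula then follow from first-moment
bounds on a likelihood ratio and its reciprocal.

\textbf{Limitations.} The scheme of Section~\ref{sec:scheme} is a proof device. It
uses $2^k$ seeds per token, which the model permits, and its decoder examines
every message. As in \cite{arcmark}, the next-token distributions are i.i.d.\ with
a known law, and the text is not edited.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $C\le\log N$ be the supremum of $I(W;X)$ over all samplers. We show that
$\Rcap=C$.

\medskip\noindent\emph{Achievability:} Rate $0$ is trivially achievable. Fix a
sampler and a rational $R$ with $0<R<I(W;X)$, and let $n\to\infty$ with $k=nR$ an
integer. Send any message $m$ by the scheme of Section~\ref{sec:scheme}.

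For $m'\ne m$, the seeds $W_1(m'),\dots,W_n(m')$ are independent of each other and
of the text, so $\E L_{m'}=1$ by \eqref{eq:ell}. An error requires either
$L_m\le n2^k$, or $L_{m'}>n2^k$ for some $m'\ne m$. By Markov's inequality, summed
over $m'$,
\begin{equation}\label{eq:ach}
\Pr(\hat M\ne m)\le
\Pr\Bigl(\frac1n\log L_m\le R+\frac{\log n}{n}\Bigr)+\frac1n .
\end{equation}
Now $\frac1n\log L_m$ is an average of i.i.d.\ terms with mean $I(W;X)>R$. The
right side therefore tends to $0$ by the law of large numbers, and $\Rcap\ge C$.

\medskip\noindent\emph{Converse:} Take any distortion-free watermarker with
$k/n=R$ and $P_e\le\eps$, where $0<\eps<1$. Averaging \eqref{eq:df} over $m$ shows
that $(Y_t,\sigma_t)$ is a sampler. Let $\ell_t$ be its likelihood ratio, and put
$L=\prod_t\ell_t(Y_t,X_t)$. The history $Y_t$ is a function of
$(M,S,Z,Q_{1:t-1})$, so it is independent of $Q_t$. Hence \eqref{eq:ell} gives
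\[
\E\log L=\sum_{t=1}^n I(Y_t;X_t)\le nC .
\]
The same independence gives $\Pr(X_t=x\mid Y_t)=\ell_t(Y_t,x)\,\bar q(x)$. So,
given $(M,S,Z)$, a text $x_{1:n}$ has probability $L\prod_t\bar q(x_t)$, with $L$
evaluated at that text. In particular $L>0$ almost surely.

Let $F=2^k$ if $\hat M=M$, and $F=\eps$ otherwise. For a fixed key and text,
exactly one of the $2^k$ messages is decoded correctly. Summing over the messages
and texts of positive probability, the factor $L$ cancels and leaves
\[
\E\Bigl[\frac FL\Bigm| S,Z\Bigr]
\le\sum_{x_{1:n}}\Bigl(\prod_{t=1}^n\bar q(x_t)\Bigr)
\frac{2^k+(2^k-1)\eps}{2^k}\le 1+\eps .
\]
By Jensen's inequality, $\E\log(F/L)\le\log(1+\eps)$. Therefore
\[
(1-\eps)k-\eps\log\frac1\eps\;\le\;\E\log F\;\le\;nC+\log(1+\eps).
\]
Dividing by $n\ge1$ gives $(1-\eps)R\le C+\eps\log\frac1\eps+\log(1+\eps)$. If $R$
is achievable, we may let $\eps\to0$ and conclude that $R\le C$. \qed

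\section{Existence of the Maximum}\label{app:max}

We replace each seed by the posterior that it induces on the token, a standard
step in the study of independent signals (see, e.g., \cite{ppi}). Choose samplers
with $I(W_j;X_j)\to C$, and let $B_j\in\Delta$ be the conditional law of $X_j$
given $W_j$. Then $I(W_j;X_j)=H(\bar q)-\E H(B_j)$. The space
$\Delta\times\Delta\times\calX$ is compact, so a subsequence of $(B_j,Q,X_j)$
converges in law to some $(B,Q,X)$. For continuous $h,h':\Delta\to\mathbb R$ and
$x\in\calX$, the identities
\begin{gather*}
\E[h(B)h'(Q)]=\E h(B)\,\E h'(Q),\\
\E\bigl[(\mathbf 1_{\{X=x\}}-B(x))\,h(B)\bigr]=0,\qquad
\E\bigl[(\mathbf 1_{\{X=x\}}-Q(x))\,h(Q)\bigr]=0
\end{gather*}
hold along the sequence, and hence in the limit. Thus $B$ is independent of $Q$,
and $X$ has conditional law $B$ given $B$ and conditional law $Q$ given $Q$. Since
$H$ is continuous, $I(B;X)=H(\bar q)-\E H(B)=C$.

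Let $\kappa(b,q)\in\Delta$ be the conditional law of $X$ given $(B,Q)=(b,q)$. By
independence, $\E\kappa(B,q)=q$ for almost every $q$ under the law of $Q$. For the
remaining $q$, reset $\kappa(b,q)=q$. Take $W=(B,T)$, with $T$ an independent
uniform variable on $(0,1)$, and let $\sigma(W,q)$ be the $T$-quantile of
$\kappa(B,q)$. This is a sampler, and $(B,\sigma(W,Q))$ has the law of $(B,X)$. Its
mutual information is therefore at least $I(B;X)=C$. \qed

\section{Proof of Corollary~\ref{cor:two}}\label{app:cor}

Here $\bar q$ is uniform, so we must show that the least value of $H(X|W)$ is
$H(\rho)$. For almost every seed $w$, a sampler picks one member from each pair.
Fix such a $w$, and rank the tokens so that their probabilities under $P(\cdot|w)$
are $p_1\ge\dots\ge p_N$. The emitted token is no more probable than the earlier
member of its pair, whose rank has law $\rho$. Hence
\[
H(X|W=w)=\E\bigl[-\log P(\sigma(w,Q)|w)\bigr]
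\ge-\sum_{a<N}\rho_a\log p_a\ge H(\rho),
\]
where the last step is Gibbs' inequality.

For equality we use the construction of \cite{arcmark}: a fair coin decides
whether to emit the smaller or the larger member of the pair. Given the coin, the
law of $X$ is a rearrangement of $\rho$. All other $q\in\Delta$ are sampled by
quantiles of an independent uniform variable appended to the seed. Together they
have probability zero, so this does not change $H(X|W)$. \qed

\section{Proof of Theorem~\ref{thm:arc}}\label{app:arc}

The distances from a target to the $N$ tokens are $\pi(2a-1)/(2N)$ for
$a=1,\dots,N$. Let $a_t(m,x)$ be the rank of $x$ by distance from the target of
$m$. This ranking is uniformly random because $\Pi_t$ is, so the nearest-token rule
is distortion-free. At rank $a$ we have $1-d/d_{\max}=2(N-a)/(2N-1)$, which is
proportional to $\rho_a$. Minimizing \eqref{eq:arcdec} is thus the same as
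maximizing
\[
L_m=\prod_{t=1}^n N\rho_{a_t(m,X_t)} .
\]

Suppose that $m$ is sent. The ranks $a_t(m,X_t)$ are i.i.d.\ with law $\rho$, so
$\frac1n\log L_m\to\log N-H(\rho)=\Rcap$ in probability. For $m'\ne m$, some
coordinate of $m'-m$ is $\pm1$, so $U_t(m')-U_t(m)=(m'-m)\cdot G_t$ is uniform on
$\mathbb Z_N$. The shift $V_t$ makes $U_t(m)$ independent of $G_t$. The targets of
$m'$ are therefore i.i.d.\ uniform and independent of
$(U_{1:n}(m),\Pi_{1:n},Q_{1:n})$, which determines the text. The ranks
$a_t(m',X_t)$ are then i.i.d.\ uniform, and $\E L_{m'}=1$. So \eqref{eq:ach} holds,
and its right side tends to $0$ for every $R<\Rcap$.

Finally, let $N$ be even and fix $\Pi_t$. Rotation by $\pi$ permutes the $N$
possible targets and replaces each distance $d$ by $\pi-d$. Each member of a pair
is therefore the nearer one for exactly half of the targets. The nearest-token rule
is thus a feasible transport plan. It is the unique optimal one, since it picks the
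strictly cheaper token at every target. \qed

\end{document}
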